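# Tight PAC-Bayes Bounds for Binary Marginal Inference up to the Tree Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

London, Huang, Taskar and Getoor give a generalization bound that is linear in a predictor's collective stability. We determine how far it can be improved for exact marginal inference in binary pairwise models of maximum degree $\Delta\ge3$, with couplings satisfying $(\Delta-1)\tanh|J|\le1-\epsilon$. On worst-case graphs with $n$ vertices, the stability is at least of order $\min\{1/\epsilon,\sqrt n\}$, so at $\epsilon=0$ their bound does not decrease with $n$. We show that this quantity can be replaced by its square root, provided dependence in the data is measured by Samson's norm. When that norm and the KL divergence are bounded, one example gives error $O(n^{-1/4})$ even at $\epsilon=0$. A construction with i.i.d. data and tied weights matches our bound, up to constants depending on $\Delta$. A second construction shows that the concentration property used in the original proof yields $n^{-1/6}$ at $\epsilon=0$, and nothing better.

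## 1 Introduction

A structured predictor can generalize from one large example if the data are weakly dependent and no input has much effect on the output. London et al. [14] quantify the second property by the *uniform collective stability* $\beta$. For $m$ examples of size $n$, their PAC-Bayes bound has order $\beta\sqrt{\mathrm{KL}/(mn)}$. Later work allows exceptional inputs and hypotheses [13, 15], and uses coordinatewise oscillations and other measures of dependence [3]. These bounds remain linear in the effect of a single input, maximized over the non-exceptional cases.

For arbitrary predictors, linearity is unavoidable. Suppose every output equals $\frac{\beta}{2n}\sum_jx_j$, clipped to $[-1,1]$. On independent random signs, the average output then fluctuates by order $\min\{1,\beta/\sqrt n\}$. The example that motivates [14], however, is a pairwise Markov random field (MRF). We ask whether marginal inference in such a model pays the same price.

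For binary labels, up to and including the tree uniqueness threshold, we show that the worst-case price is the square root of the worst-case stability. An input can disturb the prediction only by creating a local field, and that field also weakens every influence passing through its vertex. We express this as a deterministic inequality and derive a PAC-Bayes bound from it. We then construct graphs on which the bound is attained, for every degree $\Delta\ge3$.

The closest work on the model itself concerns worst-case influence. Ding et al. [6] show that fields cannot increase influence in attractive models. The $\sqrt n$ scale of total influence at the threshold is established by Chen et al. [5] and Pei [18]. Inserted into the bound of [14], that scale gives no decay in $n$. On the complete graph, the exponent $1/4$ is classical for thermal fluctuations [7], and fluctuations caused by a random field of fixed strength are studied in [1]. Our upper bound concerns fluctuations caused by the input, uniformly over graphs, coupling signs and field strengths.

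## 2 Preliminaries

We use the notation of [14]. An example $\mathbf Z=((X_i,Y_i))_{i=1}^n$ has law $\mathbb P$, with $X_i$ in a standard Borel space $\mathcal X$ and $Y_i\in\{\pm1\}$. A hypothesis is a map $h:\mathcal X^n\to[-1,1]^n$. Its average loss over the $mn$ sites of $m$ independent examples $\hat{\mathbf Z}$ is $L(h,\hat{\mathbf Z})$, and its risk is $\overline L(h)$. For a prior $\mathbb H$ and a posterior $\hat{\mathbb H}$, write
$$\operatorname{gap}(h)\triangleq\overline L(h)-L(h,\hat{\mathbf Z}),\qquad \operatorname{gap}(\hat{\mathbb H})\triangleq\mathbb E_{h\sim\hat{\mathbb H}}\operatorname{gap}(h).$$

**Definition 1** ([14])**.** A loss $\ell(y,\hat y)\ge0$ is *$(M,\lambda)$-admissible* if changing $y$ changes it by at most $M$, and it is $\lambda$-Lipschitz in $\hat y$.

Our lower bounds use the expected Hamming loss $\ell_{\rm H}(y,\hat y)\triangleq(1-y\hat y)/2$, which is $(1,\frac12)$-admissible.

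Let $G$ be a simple graph on $[n]$ with degrees at most $\Delta$, where $\Delta\ge3$. With binary labels, the pairwise MRF of [14, Equation 1] can be written as
$$p(\mathbf y\mid\mathbf x)\propto\exp\Big(\sum_ib_i(x_i)y_i+\sum_{\{i,j\}\in G}J_{ij}y_iy_j\Big).$$
Marginal inference outputs $h_i(\mathbf x)\triangleq\sum_{\mathbf y}y_i\,p(\mathbf y\mid\mathbf x)$. For $\epsilon\in[0,1)$, let $\mathcal H(G,\epsilon)$ consist of these hypotheses, with arbitrary measurable *fields* $b_i:\mathcal X\to\mathbb R$ and couplings satisfying
$$\tanh|J_{ij}|\le\rho\triangleq\frac{1-\epsilon}{\Delta-1}.\tag{1}$$
The case $\epsilon=0$ is the *tree threshold*. A hypothesis is *templated* if all the $b_i$ coincide and all the $J_{ij}$ coincide.

### 2.1 Collective Stability

A vector-valued function has *uniform collective stability* $\beta$ if changing one input moves its value by at most $\beta$ in $\ell_1$. Near the threshold, this constant can be large.

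**Proposition 1.** *For each $\Delta\ge3$ there is $c>0$ with the following property. For all $n$ and $\epsilon$, there are a graph $G$ and a templated $h\in\mathcal H(G,\epsilon)$, with $\mathcal X=[-1,1]$ and $b_i(x)=x$, whose uniform collective stability is at least $c\min\{1/\epsilon,\sqrt n\}$.*

We therefore use a weaker property, of the kind introduced by Talagrand [22] and Marton [16].

**Definition 2.** A function $\phi$ of $n$ variables has *quadratic collective stability* $\sigma$ if there are measurable functions $\alpha_1,\dots,\alpha_n\ge0$ such that, for all $\mathbf z,\mathbf z'$,
$$\|\phi(\mathbf z)-\phi(\mathbf z')\|_1\le\sum_{j:z_j\ne z_j'}\frac{\alpha_j(\mathbf z)+\alpha_j(\mathbf z')}2,\qquad\frac1n\sum_j\alpha_j(\mathbf z)^2\le\sigma^2.$$

Uniform stability $\beta$ implies quadratic stability $\beta$. The main step of our upper bound is that marginal inference does much better.

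**Lemma 1.** *For every $h\in\mathcal H(G,\epsilon)$ and integer $r\ge1$, there is a hypothesis $h^{(r)}$ such that:*

1. *$|h_i(\mathbf x)-h_i^{(r)}(\mathbf x)|\le18/\sqrt r$ for all $i$ and $\mathbf x$;*
2. *$h^{(r)}$ has uniform collective stability $\frac92\min\{r,1/\epsilon\}$;*
3. *$h^{(r)}$ has quadratic collective stability $150\sqrt{\min\{r,1/\epsilon\}}$.*

The first two parts are standard consequences of correlation decay; for the first, see, e.g., [19, Section 5.4]. The third is the new part.

### 2.2 Statistical Tools

Fix any ordering of the variables. For $i<j$, let $\theta_{ij}$ be the largest total variation distance between the conditional laws of $(Z_j,\dots,Z_n)$ given two values of $(Z_1,\dots,Z_i)$ that differ only at $i$. Set $\theta_{ii}=1$, and $\theta_{ij}=0$ for $i>j$. This is the dependency matrix $\mathbf\Theta$ of [14].

Following Samson [20], we use the spectral norm of $\mathbf\Gamma\triangleq(\sqrt{\theta_{ij}})$. Both $\|\mathbf\Theta\|_\infty$ and $\|\mathbf\Gamma\|_2$ equal one for independent variables. Both are bounded if $\theta_{ij}=O((j-i)^{-a})$ with $a>2$, and in particular under geometric decay.

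**Lemma 2.** *If a bounded real function $\phi$ has quadratic collective stability $\sigma$, then every law $\nu$ satisfies*
$$|\mathbb E_\nu\phi-\mathbb E_{\mathbb P}\phi|\le\sigma\|\mathbf\Gamma\|_2\sqrt{2n\,\mathrm{KL}(\nu\|\mathbb P)}.$$

This is Samson's transportation inequality with weights at both endpoints. We include his argument in the form we need.

## 3 PAC-Bayes Bounds

With $K\triangleq\mathrm{KL}(\hat{\mathbb H}\|\mathbb H)+\ln\frac2\delta$, the bound of [14, Theorem 1] reads
$$\operatorname{gap}(\hat{\mathbb H})\le\|\mathbf\Theta\|_\infty(M+\lambda\beta)\sqrt{\frac{2K}{mn}}.\tag{2}$$
Our results are stated in terms of
$$B\triangleq\min\Big\{\frac1\epsilon,\ \sqrt n,\ \sqrt{\frac{mn}K}\Big\}.\tag{3}$$
All proofs are in the appendices.

**Theorem 1.** *There is a universal constant $C$ with the following property. Fix $m,n\ge1$, $\delta\in(0,1)$, an $(M,\lambda)$-admissible loss and a prior on $\mathcal H(G,\epsilon)$. With probability at least $1-\delta$, every posterior satisfies*
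$$\operatorname{gap}(\hat{\mathbb H})\le C\,\|\mathbf\Gamma\|_2\,\big(M+\lambda\sqrt B\big)\sqrt{\frac K{mn}}.\tag{4}$$

On the graphs of Proposition 1, $\sqrt B=O(\sqrt\beta)$. For one weakly dependent example at the threshold, Equation 2 gives no decay on those graphs, whereas Equation 4 gives $O((K/n)^{1/4})$ for $K\le n$.

None of the three regimes in Equation 3 can be improved.

**Theorem 2.** *For each $\Delta\ge3$ there are $c,K_0>0$ with the following property. Let $\epsilon\in[0,1)$, let $K$ be any number with $K_0\le K\le mn$, and define $B$ by Equation 3. There is a graph $G$ on $n$ vertices, with degrees at most $\Delta$, such that the following hold for the loss $\ell_{\rm H}$.*

1. *For some i.i.d. law of the $Z_i$ and one templated $h\in\mathcal H(G,\epsilon)$, with probability at least $e^{-K}$,*
$$\operatorname{gap}(h)\ge c\sqrt{\frac{BK}{mn}}.\tag{5}$$
2. *For some i.i.d. law of the $Z_i$ and a set of $\lceil e^K\rceil$ templated hypotheses in $\mathcal H(G,\epsilon)$, the empirical risk minimizer satisfies Equation 5 with probability at least $1/2$. Its KL divergence from the uniform prior is at most $K+1$.*

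The proof of Equation 2 uses only one property of the data. Call $\mathbb P$ *$\kappa$-concentrated* if every real $\phi$ with uniform collective stability $\beta$ satisfies
$$\ln\mathbb Ee^{u(\phi-\mathbb E\phi)}\le u^2\kappa^2\beta^2n/8\quad\text{for all }u.$$
This holds with $\kappa=\|\mathbf\Theta\|_\infty$. The next theorem shows how far that property alone can go.

**Theorem 3.** *Let $\epsilon=0$ and $m=1$, and use the loss $\ell_{\rm H}$.*

1. *If $\mathbb P$ is $\kappa$-concentrated, then for any prior on $\mathcal H(G,0)$, with probability at least $1-\delta$, every posterior satisfies $\operatorname{gap}(\hat{\mathbb H})\le C(\kappa^2K/n)^{1/6}$. Here $C$ is universal.*
2. *For each $\Delta\ge3$ and all large $n$, there are a graph $G$, a templated $h\in\mathcal H(G,0)$ and a $2$-concentrated $\mathbb P$ such that $\operatorname{gap}(h)\ge cn^{-1/6}$ with probability at least $1/10$. Here $c>0$ depends only on $\Delta$.*

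We do not know whether $\|\mathbf\Theta\|_\infty=O(1)$ suffices for the rate $n^{-1/4}$. Under that assumption alone, we prove only $n^{-1/6}$.

## 4 Application to Perturbation Methods

To verify stability, London et al. [14] bound the weights and replace exact inference by a strongly convex relaxation. They note that bounded weights exclude full Gaussian and Gumbel perturbations. In Theorem 1, inference is exact and only the couplings are constrained. The unary weights may be tied or untied, and may have unbounded distributions. If $\|\mathbf\Gamma\|_2=O(1)$, any posterior with $\mathrm{KL}(\hat{\mathbb H}\|\mathbb H)=o(n)$ generalizes from one example.

The results also cover predictors that output an exact sample from $p(\cdot\mid\mathbf x)$, such as perturb-and-MAP with full Gumbel noise. Averaged over the sampler's noise, the Hamming loss at site $i$ is $\ell_{\rm H}(y_i,h_i(\mathbf x))$. Hence Theorems 1 and 2 give the worst-case rate for every such sampler, for posteriors over the model weights.

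The threshold in Equation 1 cannot be raised by a constant. If $(\Delta-1)\tanh J>1$ is fixed, the zero-field model on a random $\Delta$-regular graph has $\mathbb E(\sum_iy_i)^2=\Omega(n^2)$ with high probability [17]. Some vertex $j$ then has $\sum_i\mathbb E[y_iy_j]=\Omega(n)$. Give $j$ a uniformly random field $\pm1$, and give every other vertex zero field. Then $\sum_ih_i=\pm\tanh(1)\sum_i\mathbb E[y_iy_j]$, so with all labels equal to $+1$ the loss fluctuates by a constant.

Our square-root law compares worst cases over graphs of a given degree. It remains open whether a similar law holds for each attractive model in terms of its own zero-field total influence, and what happens with more than two labels.

## A Proof of Lemma 1

We use Weitz's self-avoiding walk tree [23], in its form for general binary pairwise models [11]. The *free* nodes of the tree $T_i$ are the self-avoiding walks from $i$. A non-backtracking step that closes a cycle gives a *pinned* leaf, whose spin depends only on the graph. Each node inherits the field of its last vertex and the coupling of its last edge. Weitz's theorem says that the root marginal in $T_i$ equals the marginal of $i$ in $G$.

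For a non-root node $v$, define $g_v(u)\triangleq\rho^{-1}\operatorname{artanh}(\tanh J_v\tanh u)$. At the root $o$, set $g_o\triangleq\tanh$. Then $h_i=g_o(u_o)$, where $u_v=\pm\infty$ at pinned leaves and
$$u_v=b_v+\rho\sum_{w\text{ child of }v}g_w(u_w)\tag{6}$$
at free nodes. Define $h^{(r)}$ by turning every free node at depth $r$ into a leaf pinned to $+1$. Note that $\rho$ times the number of children is at most $3/2$ at the root, and at most $1$ elsewhere.

**One step.** Let $\psi(u)\triangleq\min\{u^2,1\}$. Since $\rho\le1/2$,
$$|g_v(u)|\le\tfrac43\sqrt{\psi(u)},\qquad|g_v'(u)|\le1-\tfrac34\tanh^2u.\tag{7}$$
Suppose $|u|\ge|u'|$. On the quarter of the interval between them that is nearest to $u$, every point $s$ has $|s|\ge|u|/2$, and so $\tanh^2s\ge\psi(u)/5$. Integrating the derivative bound gives
$$|g_v(u)-g_v(u')|\le\Big(1-\frac{\max\{\psi(u),\psi(u')\}}{30}\Big)|u-u'|.\tag{8}$$

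**Part 1.** Compare the full and truncated trees with the same fields. Let $d_k$ be the largest discrepancy in $g_v(u_v)$ at depth $k$, so that $d_r\le3$. At a free node of depth $1\le k<r$, the discrepancy $t$ in $u_v$ is at most $d_{k+1}$. For $t\le3$, the maximum in Equation 8 is at least $t^2/9$.

The map $t\mapsto t-t^3/270$ is increasing on $[0,3]$. Therefore $d_k\le d_{k+1}-d_{k+1}^3/270$, which implies $d_k^{-2}\ge d_{k+1}^{-2}+1/135$. Thus $d_1\le\sqrt{135/r}$, and the error at the root is at most $\frac32d_1\le18/\sqrt r$.

**Part 2.** From now on, all trees are truncated. For a field vector $\mathbf b$, define node weights by
$$q_o\triangleq1,\qquad q_w\triangleq\rho\,\big(1-\psi(u_v)/30\big)\,q_v\quad\text{for each child }w\text{ of }v.$$
Let $I_j(\mathbf b)$ be the total weight of the free nodes that end at $j$, over all $n$ trees. Reversing the walks gives
$$I_j(\mathbf b)\le\tfrac32\sum_{k<r}(\Delta-1)^k\rho^k\le\tfrac32\min\{r,1/\epsilon\}.\tag{9}$$

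Take a second field vector $\mathbf b'$, and mark its quantities with primes. Let $D_v\triangleq|g_v(u_v)-g_v(u_v')|$, which vanishes at pinned leaves. At free nodes,
$$D_v\le3\min\{|b_v-b_v'|,1\}+\Big(1-\frac{\max\{\psi(u_v),\psi(u_v')\}}{30}\Big)\rho\sum_wD_w.$$
This follows from Equations 6 and 8 when $|b_v-b_v'|\le1$, and from $D_v\le8/3$ otherwise. Unrolling the recursion,
$$D_o\le3\sum_{v\text{ free}}\min\{q_v,q_v'\}\min\{|b_v-b_v'|,1\}.\tag{10}$$
Summing over the trees and applying Equation 9 proves Part 2.

**Part 3.** We have $\min\{|b-b'|,1\}\le\sqrt{\psi(b)}+\sqrt{\psi(b')}$. Hence Equation 10 gives the first condition of Definition 2 with
$$\alpha_j\triangleq6\sqrt{\psi(b_j)}\,I_j(\mathbf b).$$

To bound these weights, observe that every free non-root node satisfies
$$q_v\psi(u_v)+30\sum_wq_w\le30q_v.$$
The same holds at pinned leaves, where $\psi=1$ and there are no children. At the root, the left side is at most $46$. Summing over one tree and cancelling,
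$$\sum_vq_v\psi(u_v)\le46.\tag{11}$$

Next we pass from the effective fields $u_v$ to the input fields $b_v$. At a free node, Equations 6 and 7 and Cauchy–Schwarz give
$$\psi(b_v)\le2\psi(u_v)+2(b_v-u_v)^2\le2\psi(u_v)+\tfrac{16}3\rho\sum_w\psi(u_w).$$
Since $\rho q_v\le\frac{30}{29}q_w$, it follows that
$$q_v\psi(b_v)\le2q_v\psi(u_v)+6\sum_wq_w\psi(u_w).$$
Summing over all trees and using Equation 11, we obtain
$$\sum_j\psi(b_j)I_j(\mathbf b)\le368\,n\qquad\text{for every }\mathbf b.$$
Together with Equation 9, this gives
$$\frac1n\sum_j\alpha_j^2\le36\cdot368\cdot\tfrac32\min\{r,1/\epsilon\}\le150^2\min\{r,1/\epsilon\}.\qquad\blacksquare$$

## B Proof of Theorem 1

**Proof of Lemma 2.** We use Goldstein's maximal coupling [9]. It couples two random sequences so that, simultaneously for all $j$, the probability that their tails from $j$ onward differ equals the total variation distance between the laws of those tails.

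Given the first $i-1$ coordinates, let $p$ and $q$ be the conditional densities of coordinate $i$ under $\mathbb P$ and $\nu$, with respect to a common measure. Let $k_i\triangleq\mathbb E_\nu\mathrm{KL}(q\|p)$, so that $\sum_ik_i=\mathrm{KL}(\nu\|\mathbb P)$.

We build a Markov chain $W^0,\dots,W^n$. The first $i$ coordinates of $W^i$ will follow $\nu$, and the others will follow the conditional law under $\mathbb P$. Start from $W^0\sim\mathbb P$. At step $i$, *jump* with probability $a_i^-\triangleq(1-q/p)_+(W_i^{i-1})$, and otherwise stay put. On a jump, redraw coordinate $i$ with density proportional to $(q-p)_+$. Then redraw the later coordinates, given their old values, from the maximal coupling of the two conditional laws under $\mathbb P$.

Given both the old and new prefixes, each tail has the conditional law determined by its own prefix. This verifies the stated laws. It also shows that the probability of a jump given $W^i$ is $a_i^+\triangleq(1-p/q)_+(W_i^i)$. Since $q\ln(q/p)-q+p\ge(p-q)^2/(2\max\{p,q\})$, we have $\mathbb E(a_i^\pm)^2\le2k_i$.

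Let $E_{ij}$ be the event that step $i$ changes coordinate $j$. Let $e_{ij}^-$ and $e_{ij}^+$ be its probabilities given $W^{i-1}$ and $W^i$, respectively. Then $e_{ij}^\pm\le a_i^\pm$. Moreover, the mean of $e_{ij}^\pm$ given the corresponding prefix of length $i$ is at most $\theta_{ij}a_i^\pm$. Hence $\mathbb E(e_{ij}^\pm)^2\le2\theta_{ij}k_i$. By the Markov property and Cauchy–Schwarz,
$$\begin{aligned}\mathbb E|\phi(W^0)-\phi(W^n)|&\le\tfrac12\sum_{i,j}\mathbb E\big[\alpha_j(W^0)e_{ij}^-+\alpha_j(W^n)e_{ij}^+\big]\\&\le\tfrac12\sum_{i,j}\sqrt{2k_i}\,\Gamma_{ij}\big(\|\alpha_j\|_{L^2(\mathbb P)}+\|\alpha_j\|_{L^2(\nu)}\big).\end{aligned}$$
The right side is at most $\sigma\|\mathbf\Gamma\|_2\sqrt{2n\sum_ik_i}$. $\blacksquare$

We now prove the theorem, assuming $M+\lambda>0$. Fix $h$, and let $\nu$ be a law of one example with $k\triangleq\mathrm{KL}(\nu\|\mathbb P)$. By Lemma 1, the function $nL(h^{(r)},\cdot)$ has quadratic collective stability $M+150\lambda\sqrt{\min\{r,1/\epsilon\}}$. Apply Lemma 2 to this function, and Pinsker's inequality to the truncation error. This gives
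$$\overline L(h)-\mathbb E_\nu L(h,\mathbf Z)\le\|\mathbf\Gamma\|_2\Big(M+150\lambda\sqrt{\min\{r,1/\epsilon\}}\Big)\sqrt{\frac{2k}n}+\frac{36\lambda}{\sqrt r}\min\{1,\sqrt k\}.$$
For $0<k\le n$, take the best of $r\to\infty$, $r=\lceil\sqrt n\rceil$ and $r=\lceil\sqrt{n/k}\rceil$. For $k>n$, use the trivial bound $M+2\lambda$. Since $\|\mathbf\Gamma\|_2\ge1$, the left side is always at most
$$\omega(k)\triangleq C\|\mathbf\Gamma\|_2\Big(M+\lambda\min\{1/\epsilon,\sqrt n,\sqrt{n/k}\}^{1/2}\Big)\sqrt{k/n}.$$

The function $\omega$ is nondecreasing, and $\omega(k)/\sqrt k$ is nonincreasing. For $k_0>0$, put $u\triangleq k_0/\omega(k_0)$. The Donsker–Varadhan formula gives
$$\ln\mathbb Ee^{u(\overline L(h)-L(h,\mathbf Z))}\le\sup_{k\ge0}\Big\{k_0\max\{1,\sqrt{k/k_0}\}-k\Big\}\le k_0.$$
By independence of the examples, $\ln\mathbb Ee^{mu\operatorname{gap}(h)}\le mk_0$.

We finish with a geometric grid, as in [14, 21]. For $j\ge0$, let $A_j\triangleq2^j\ln(2/\delta)$ and $\delta_j\triangleq2^{-j-1}\delta$, so that $\ln(1/\delta_j)\le A_j$. Take $k_0=A_j/m$, average over the prior, and apply Markov's inequality and a change of measure. With probability at least $1-\delta$, for all $j$ and all posteriors,
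$$\operatorname{gap}(\hat{\mathbb H})\le\omega(A_j/m)\,\frac{\mathrm{KL}(\hat{\mathbb H}\|\mathbb H)+2A_j}{A_j}.$$
Choosing $j$ with $A_j\le K<2A_j$ bounds this by $4\omega(K/m)$. $\blacksquare$

## C Proof of Theorem 2

In this appendix and the next, the positive constants $c,C$ depend only on $\Delta$ and may change between lines. For a graph on $N$ vertices, $\langle\cdot\rangle$ denotes expectation over independent samples $s,s'$ from the zero-field model with $\tanh J_{ij}=\rho$. Define
$$S\triangleq\sum_is_i,\qquad\tau\triangleq N^{-1/2},\qquad R\triangleq\Big\langle\prod_i(1+\tau s_is_i')\Big\rangle.$$
Expanding the product gives $R=\sum_U\tau^{|U|}\langle\prod_{i\in U}s_i\rangle^2\ge1$.

### C.1 The Graph

**Lemma 3.** *There is $N_0=N_0(\Delta)\ge4$ such that, for every even $N\ge N_0$ and every $\epsilon\le N^{-1/2}$, some simple graph on $N$ vertices with degrees at most $\Delta$ satisfies $\langle S^2\rangle\ge cN^{3/2}\sqrt R$.*

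*Proof.* Draw a multigraph by pairing $\Delta$ half-edges per vertex uniformly at random. Let $\Pi\triangleq\mathbb E_s\prod_{\{i,j\}}(1+\rho s_is_j)$, where $\mathbb E_s$ averages over uniform signs. We will show that
$$\mathbb E\big[\Pi\langle S^2\rangle\big]\ge cN^{7/4},\qquad\mathbb E\big[\Pi^2R\big]\le CN^{1/2}.\tag{12}$$
We use the integral representation of random regular graphs from [2]. Bounding a second moment through a tensorized norm inequality follows [8].

For vectors $v_1,\dots,v_N\in\mathbb R^{1+d}$ and a standard Gaussian $\xi=(\xi_0,\dots,\xi_d)$, Wick's formula gives
$$\mathbb E\prod_{\{i,j\}}v_i\cdot v_j=\frac{\mathbb E_\xi\prod_i(v_i\cdot\xi)^\Delta}{\mathbb E_\xi\,\xi_0^{\Delta N}}.\tag{13}$$
By homogeneity, we may take $\xi$ uniform on the unit sphere. The denominator then has order $N^{-d/2}$. Near the two poles, write $\xi=\pm(1,t)/\sqrt{1+|t|^2}$. The density of $t$ is bounded above and below on $|t|\le1$.

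*First moment.* Take $v_i=(1,\sqrt\rho\,s_i)$. For a single uniform sign $s$, put
$$P\triangleq\mathbb E_s(\xi_0+\sqrt\rho\,\xi_1s)^\Delta,\qquad Q\triangleq\mathbb E_s\,s(\xi_0+\sqrt\rho\,\xi_1s)^\Delta.$$
Dropping the diagonal terms of $S^2$, Equation 13 gives
$$\mathbb E\big[\Pi\langle S^2\rangle\big]\ge cN^{5/2}\,\mathbb E_\xi\big[P^{N-2}Q^2\big].$$
The integrand is nonnegative because $N$ is even. Near the positive pole, for $0\le t\le N^{-1/4}$, we have $Q\ge ct$ and
$$P\ge\frac{1+\frac\Delta2(1-\epsilon)t^2}{(1+t^2)^{\Delta/2}}\ge e^{-C(\epsilon t^2+t^4)}\ge e^{-C/N}.$$
This range contributes at least $cN^{-3/4}$ to the expectation, which proves the first bound in Equation 12.

*Second moment.* The quantity $\Pi^2R$ is a polynomial in $\rho$ with nonnegative coefficients, so we may assume $\rho=1/(\Delta-1)$. Take $v_i=(1,\sqrt\rho\,s_i,\sqrt\rho\,s_i',\rho s_is_i')$. Then
$$\mathbb E[\Pi^2R]\le CN^{3/2}\,\mathbb E_\xi\Big[\big(\mathbb E_{s,s'}(1+\tau ss')f^\Delta\big)^N\Big],\tag{14}$$
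where $f\triangleq\xi_0+\sqrt\rho\,(\xi_1s+\xi_2s')+\rho\,\xi_3ss'$.

We need Bonami's two-point inequality [4] with its equality case:
$$\|x+\sqrt\rho\,ys\|_\Delta^2\le x^2+y^2,\quad\text{strictly if }y\ne0.\tag{15}$$
To check it, suppose first that $x=1$ and $0<\rho y^2\le1$. Expand the $\Delta$-th power and use $\binom\Delta{2k}\rho^k\le\binom{\Delta/2}k/(2k-1)!!$ for $1\le k\le\Delta/2$. The result is strictly less than $(1+y^2)^{\Delta/2}$. For even $\Delta$, strictness comes from the term $k=2$; for odd $\Delta$, it comes from the positive Taylor remainder. By scaling, this covers $\rho y^2\le x^2$. If $\rho y^2>x^2$, exchange the two coefficients to obtain the bound $\rho y^2+x^2/\rho<x^2+y^2$.

Write $f=f_0+\sqrt\rho\,s'f_1$, where $f_0,f_1$ depend only on $s$. Equation 15 and Minkowski's inequality give
$$\|f\|_\Delta^2\le\|f_0^2+f_1^2\|_{\Delta/2}\le\|f_0\|_\Delta^2+\|f_1\|_\Delta^2\le|\xi|^2=1.$$
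Equality forces $\xi_1=\xi_2=\xi_3=0$. By compactness, the integrand in Equation 14 is at most $e^{\sqrt N-cN}$ outside any fixed neighborhood of the poles.

Near the positive pole, let $F(t)\triangleq\ln\mathbb E_{s,s'}f^\Delta$. Assign degree one to $t_1,t_2$ and degree two to $t_3$. By the sign symmetries, the only monomials of degree at most four that involve $t_3$ are $t_3^2$ and $t_1t_2t_3$. Their coefficients are
$$\tbinom\Delta2\rho^2-\tfrac\Delta2=-\tfrac\Delta2(1-\rho),\qquad6\tbinom\Delta3\rho^2=\Delta(1-\rho).$$
When $t_3=t_1t_2$, the function $f$ factorizes, so $F(t_1,t_2,t_1t_2)=F(t_1,0,0)+F(t_2,0,0)$. Direct expansion gives
$$F(t_1,0,0)=-\eta t_1^4+O(t_1^6),\qquad\eta\triangleq\frac{\Delta^2(\Delta-2)}{12(\Delta-1)}>0.$$
These facts determine all terms of degree at most four:
$$F(t)=-\eta(t_1^4+t_2^4)-\tfrac\Delta2(1-\rho)(t_3-t_1t_2)^2+o(t_1^4+t_2^4+t_3^2).$$
Also, $\mathbb E_{s,s'}[ss'f^\Delta]=O(t_1^2+t_2^2+|t_3|)$. In a small neighborhood of either pole, the integrand in Equation 14 is therefore at most
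$$\exp\Big(-cN(t_1^4+t_2^4+t_3^2)+C\sqrt N\,(t_1^2+t_2^2+|t_3|)\Big).$$
Rescaling $t_1,t_2$ by $N^{-1/4}$ and $t_3$ by $N^{-1/2}$ shows that its integral is at most $C/N$. This proves the second bound in Equation 12.

*Making the graph simple.* Call a loop or a pair of parallel edges a *defect*, and let $D$ be the number of edges that lie in defects. Any $k\le N$ prescribed pairs of half-edges occur with probability at most $N^{-k}$. There are at most $\Delta^2N$ possible loops and $\Delta^4N^2$ possible parallel pairs. Hence $j$ vertex-disjoint defects exist with probability at most $(\Delta^2+\Delta^4)^j/j!$. If $j$ is the largest such number, then $D\le2\Delta j$. It follows that $\mathbb E\,81^D\le C$.

By Cauchy–Schwarz and Equation 12, $\mathbb E[9^D\Pi\sqrt R]\le CN^{1/4}$. Comparing with the first moment, some multigraph satisfies
$$\langle S^2\rangle\ge cN^{3/2}\,9^D\sqrt R.$$
Delete its $D$ defective edges. Each edge factor lies in $[\frac12,\frac32]$, so every spin configuration changes probability by a factor of at most $3^D$. The ratio $\langle S^2\rangle/\sqrt R$ therefore decreases by a factor of at most $9^D$. $\blacksquare$

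**Proof of Proposition 1.** Let $N$ be the largest even integer at most $\min\{\epsilon^{-2},n\}$. If $N<N_0$, an edgeless graph suffices. Otherwise, pad the graph of Lemma 3 with isolated vertices. Some vertex $j$ has $\langle Ss_j\rangle\ge c\sqrt N$. Starting from the zero input, changing $x_j$ to $1$ changes $\sum_ih_i$ by $\tanh(1)\langle Ss_j\rangle$. $\blacksquare$

### C.2 The Inputs

**Lemma 4.** *On the graph of Lemma 3, let $b_i(x)=x$ and $X_i=\zeta_i\operatorname{artanh}(N^{-1/4})$, where the $\zeta_i$ are independent uniform signs. Then $H\triangleq\sum_ih_i(\mathbf X)$ is symmetric, and*
$$cN^{3/4}\le\|H\|_2\le\|H\|_8\le CN^{3/4}.$$

*Proof.* Symmetry follows by flipping all signs. Set every label to $+1$ and use the loss $\ell_{\rm H}$. The gap on one example is then $H/(2N)$. Theorem 1, with a point prior and $B\le\sqrt N$, gives $H$ sub-Gaussian tails at scale $N^{3/4}$. This proves the upper bound.

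For the lower bound, put
$$\Lambda\triangleq\Big\langle\prod_i(1+\sqrt\tau\,\zeta_is_i)\Big\rangle,\qquad U\triangleq N^{-1/2}\sum_i\zeta_i.$$
Then $\mathbb E\Lambda^2=R$ and $\Lambda H=\langle S\prod_i(1+\sqrt\tau\,\zeta_is_i)\rangle$. Averaging over the $\zeta_i$ and applying Hölder's inequality,
$$N^{-3/4}\langle S^2\rangle=\mathbb E[U\Lambda H]\le3^{1/4}\sqrt R\,\|H\|_4.$$
Lemma 3 now gives $\|H\|_4\ge cN^{3/4}$. The inequality $\|H\|_4^3\le\|H\|_2\|H\|_8^2$ completes the proof. $\blacksquare$

### C.3 Completing the Proof

Since $K\le mn$, we have $B\ge1$. If $B^2\ge N_0+2$, let $N$ be the largest even integer at most $B^2$, and call the model of Lemma 4 a *block*. Otherwise, let $N=1$, and let a block be one vertex with a uniform input $\pm1$. In both cases, $cB^2\le N\le B^2$, and the conclusion of Lemma 4 holds.

Let $G$ consist of $\lfloor n/N\rfloor$ disjoint blocks, padded with isolated vertices. Give every vertex the input law of a block vertex, and the label $+1$. Then $\overline L(h)=1/2$. The quantity $2mn\operatorname{gap}(h)$ is a sum of
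$$q\triangleq m\lfloor n/N\rfloor\ge\frac{mn}{2N}\ge\frac K2$$
independent copies of $H$, plus an independent symmetric term.

A sum of $j$ copies of $H$ is symmetric, with second moment at least $cjN^{3/2}$ and fourth moment at most $Cj^2N^3$. By the Paley–Zygmund inequality, it exceeds $c\sqrt j\,N^{3/4}$ with probability at least some $p_0=p_0(\Delta)\in(0,1/e]$.

Let $g\triangleq\lfloor K/(2\ln(1/p_0))\rfloor$. If $K_0$ is large enough, then $cK\le g\le q$. Form $g$ disjoint groups of $\lfloor q/g\rfloor$ copies. With probability at least $p_0^g/2\ge e^{-K}$, every group exceeds its threshold and the remaining terms have nonnegative sum. On this event,
$$\operatorname{gap}(h)\ge\frac{c\sqrt{gq}\,N^{3/4}}{mn}\ge cN^{1/4}\sqrt{\frac K{mn}}\ge c\sqrt{\frac{BK}{mn}}.$$
This proves Part 1.

For Part 2, give each input $d\triangleq\lceil e^K\rceil$ independent coordinates with the law above. Let the $a$-th hypothesis use coordinate $a$ as its field. The $d$ gaps are independent, so at least one satisfies Equation 5 with probability at least $1-1/e$. All $d$ risks equal $1/2$, so the empirical risk minimizer has the largest gap. Its KL divergence from the uniform prior is $\ln d\le K+1$. $\blacksquare$

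## D Proof of Theorem 3

**Part 1.** Apply Equation 2, with $\kappa$ in place of $\|\mathbf\Theta\|_\infty$, to the hypotheses $h^{(r)}$. Parts 1 and 2 of Lemma 1 give
$$\operatorname{gap}(\hat{\mathbb H})\le\frac{18}{\sqrt r}+\kappa\Big(1+\frac{9r}4\Big)\sqrt{\frac{2K}n}$$
for each fixed $r$. To let $r$ depend on the posterior, take $A_j$ and $\delta_j$ as in Appendix B. Apply the bound with confidence parameter $\delta_j$ and $r_j\triangleq\lceil(n/(\kappa^2A_j))^{1/3}\rceil$, and take a union bound over $j$.

For the $j$ with $A_j\le K<2A_j$, we have $\mathrm{KL}(\hat{\mathbb H}\|\mathbb H)+\ln(2/\delta_j)\le2K$. This proves the claim when $\kappa^2K\le n$. Otherwise it is trivial, because the gap is at most one.

**Part 2.** Let $N$ be the largest even integer at most $n^{2/3}$. Let $k\triangleq\lfloor N/\sqrt n\rfloor$, which has order $N^{1/4}$. On the graph of Lemma 3, $V\triangleq\langle S^2\rangle\ge cN^{3/2}$. We first find at most $k$ vertices at which unit fields produce $\sum_ih_i\ge cN^{3/4}$.

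In the random-cluster representation [10], zero-field spins are obtained by giving independent uniform signs to the clusters $\mathcal C$ of a random subgraph. The law of this subgraph satisfies the FKG inequality. The representation gives
$$\mathbb E\sum_{\mathcal C}|\mathcal C|^2=V,\qquad\mathbb E\sum_{\mathcal C}|\mathcal C|^4\le\langle S^4\rangle\le3V^2,$$
where the last step is Lebowitz's inequality [12]. Hence clusters of size at most $3\sqrt V$ contribute at least $2V/3$ to the first sum.

Put unit fields on a set $A$, and let $\mathcal C_i$ be the cluster of $i$. Both $\Phi\triangleq\prod_{\mathcal C}\cosh|\mathcal C\cap A|$ and $\tanh|\mathcal C_i\cap A|$ are increasing in the subgraph. By FKG,
$$h_i=\frac{\mathbb E[\Phi\tanh|\mathcal C_i\cap A|]}{\mathbb E\Phi}\ge\tanh(1)\Pr(\mathcal C_i\cap A\ne\emptyset).$$
Choose $A$ by $k$ independent uniform draws. It meets a given cluster with probability at least $\frac12\min\{1,k|\mathcal C|/N\}$. Thus some choice of $A$ satisfies
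$$\sum_ih_i\ge cV\min\Big\{\frac1{3\sqrt V},\frac kN\Big\}\ge cN^{3/4}.$$

Take $\lfloor n/N\rfloor$ copies of this graph, padded with isolated vertices. The copies of $A$ contain at most $\sqrt n$ vertices in total. Number these vertices first. Let $T$ be a sum of $n$ independent uniform signs, and set
$$X_i\triangleq\operatorname{sign}(T)\,\mathbb 1\{i\le|T|\},\qquad Y_i\triangleq1,\qquad b_i(x)\triangleq x.$$
Changing one sign changes at most two inputs. By McDiarmid's bound on the moment generating function, this law is $2$-concentrated.

By symmetry, $\overline L(h)=1/2$. For large $n$, the event $T\ge\sqrt n$ has probability at least $1/10$. On this event, all fields are nonnegative and every copy of $A$ has unit fields. Marginals of an attractive model increase with the fields, so
$$\operatorname{gap}(h)=\frac1{2n}\sum_ih_i(\mathbf X)\ge cN^{-1/4}\ge cn^{-1/6}.\qquad\blacksquare$$
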